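# A SHORT PROOF OF THE GENERALIZATION BOUND FOR SUBJECTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Open-ended Supervised Learning (OSL) keeps $K$ models and gives each data batch to the model that fits it best. Its main guarantee, due to Zhang et al. (2021), bounds the generalization error by three terms. The original proof compares empirical and expected model choices, regroups the batches by domain, and repeatedly invokes Vapnik's inequality. We give a shorter proof with neither the comparison nor the regrouping. It rests on the fact that an inequality valid for every model survives taking a minimum over models. The one probabilistic estimate needed is proved here from Hoeffding's lemma and the Sauer–Shelah lemma. The argument gives a *two-term* bound that implies the original with its exact constants. We use the domain-level function class from the authors' later revision, and show by example that this correction is necessary.

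## 1 INTRODUCTION

When data comes from several hidden domains, one input may carry different labels, and no single predictor fits them all. For example, two groups of users may rate the same item in opposite ways. OSL (Zhang et al., 2021) handles this with several models and a *subjective function* that picks one of them for each batch. Since the choice depends on the batch, the selected model may differ from the best model for the underlying domain.

The original analysis bounds the cost of this discrepancy separately. That is unnecessary, because the errors of OSL depend only on the *values* of certain minima, and not on which models attain them. The following standard quantity is all we need.

**Definition 1** (Deviation). *Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $z_1,\dots,z_s$ be i.i.d. with law $\mu$. The deviation of $\mathcal F$ on this sample is*
$$\Delta=\sup_{f\in\mathcal F}\Big(\mathbb E_\mu f-\frac1s\sum_{j=1}^s f(z_j)\Big).$$

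This note makes three contributions.

**A shorter proof.** One line reduces the generalization error to two quantities, and one lemma controls both (Appendix A.1). We use no lemma of Zhang et al. and assume no uniform convergence theorem.

**A stronger bound.** The instance estimation term disappears. The subjective estimation term loses its factor 2 and its dependence on the number of episodes (Section 3.1).

**The correct function class.** The 2021 statement omits a minimum over models from one definition, although its proof needs that minimum. The revision (Zhang et al., 2025) includes it. We show that the statement is false without it, and give a valid bound in terms of the uncorrected class (Section 3.2).

## 2 OPEN-ENDED SUPERVISED LEARNING

This section recalls the setting. Fix a space $\mathcal H$ of hypotheses $h:\mathcal X\to\mathcal Y$ and a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. As usual, the suprema below are assumed measurable.

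### 2.1 PROBLEM STATEMENT

A domain $d=\langle P,c\rangle$ consists of an input distribution and a target function. Let $Q$ be a distribution on $N$ domains $d_k=\langle P_k,c_k\rangle$. Draw $d^1,\dots,d^m$ i.i.d. from $Q$. Given these, episode $i$ draws $n$ i.i.d. inputs $x^{ij}\sim P^i$ and labels them by $y^{ij}=c^i(x^{ij})$, where $d^i=\langle P^i,c^i\rangle$. This is the sampling model of the original proof.

### 2.2 GLOBAL ERROR

Write
$$L_d(h)=\mathbb E_{x\sim P}\,\ell[h(x),c(x)],\qquad \widehat L_i(h)=\frac1n\sum_{j=1}^n\ell[h(x^{ij}),y^{ij}].$$
The subjective function selects a model of least error. The expected and empirical global errors of $H\in\mathcal H^K$ are therefore
$$er(H)=\mathbb E_{d\sim Q}\min_{h\in H}L_d(h),\qquad \widehat{er}(H)=\frac1m\sum_{i=1}^m\min_{h\in H}\widehat L_i(h).$$
The sample-level and domain-level classes are
$$\mathcal S=\{(x,y)\mapsto\ell[h(x),y]:h\in\mathcal H\},\qquad \bar{\mathcal S}=\{d\mapsto\min_{h\in H}L_d(h):H\in\mathcal H^K\}.$$

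Following Vapnik (2013), $\mathsf{VC}(\mathcal F)$ is the VC dimension of the *level sets* $\{f\ge t\}$, with $f\in\mathcal F$ and $0<t<1$. Put
$$\Gamma_s(\mathcal F)=v\Big(\ln\frac{2s}{v}+1\Big),\qquad v=\min\{\mathsf{VC}(\mathcal F),2s\},$$
with value $0$ if $v=0$. The cap at $2s$ is the usual convention for this formula, which otherwise becomes negative in large dimension.

## 3 THEORETICAL ANALYSIS

The results are stated here and proved in Appendix A.

### 3.1 GENERALIZATION ERROR

Define
$$B_s(\Gamma,\eta)=\sqrt{\frac{\Gamma+\ln(1/\eta)}{s}}+\frac1s.$$

**Theorem 1** (Two-term bound). *Let $0<\delta\le1$. With probability at least $1-\delta$, every $H\in\mathcal H^K$ satisfies*
$$er(H)\le\widehat{er}(H)+B_m\big(\Gamma_m(\bar{\mathcal S}),\delta/2\big)+B_n\big(\Gamma_n(\mathcal S),\delta/2\big).\tag{1}$$

**Corollary 1** (Theorem 2 of Zhang et al., 2021). *Let $0<\delta\le1$ and $m_k=\sum_{i=1}^m\mathbb 1(c^i=c_k)$. With probability at least $1-\delta$, every $H\in\mathcal H^K$ satisfies*
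$$er(H)\le\widehat{er}(H)+\sqrt{\frac{\Gamma_m(\bar{\mathcal S})+\ln(12/\delta)}{m}}+\frac1m\tag{2a}$$
$$+\sum_{k=1}^N\left(\frac{m_k}{m}\sqrt{\frac{\Gamma_{m_kn}(\mathcal S)+\ln(12N/\delta)}{m_kn}}+\frac1{mn}\right)\tag{2b}$$
$$+2\sqrt{\frac{\Gamma_n(\mathcal S)+\ln(24m/\delta)}{n}}+\frac2n.\tag{2c}$$
*When $m_k=0$, the corresponding square-root term is read as zero.*

The 2025 revision has $24/\delta$ in (2a) and lets $m_k$ count domains rather than targets. That version follows from Theorem 1 in the same way.

**Comparison with existing proofs.** The original proof splits the generalization error into three differences and splits the last into three more. It tracks two minimizers per episode and pools the episodes from each domain. It then applies Vapnik's inequality, quoted without proof, at sample sizes $m$, $m_kn$ and $n$.

We replace all of this bookkeeping by the deterministic inequality
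$$er(H)\le\widehat{er}(H)+\Delta_0+\frac1m\sum_{i=1}^m\Delta_i,\tag{3}$$
where $\Delta_0$ is the deviation of $\bar{\mathcal S}$ on the sampled domains and $\Delta_i$ is the deviation of $\mathcal S$ in episode $i$. The bound also improves: for fixed $n$, term (2c) diverges as $m\to\infty$, while the last term of (1) stays constant.

**Remark 1.** Suppose one grants Vapnik's inequality, as the original proof does: a deviation exceeds $B_s(\Gamma_s(\mathcal F),\eta/4)$ with probability at most $\eta$. Then Corollary 1 follows from (3) by a union bound, with $\eta=\delta/3$ for $\Delta_0$ and $\eta=\delta/(6m)$ for each $\Delta_i$. The rest of Appendix A.1 serves to avoid that citation, and it yields the sharper bound (1) along the way.

### 3.2 THE DOMAIN-LEVEL CLASS

Read literally, the 2021 statement uses the single-model class $\bar{\mathcal S}_1=\{d\mapsto L_d(h):h\in\mathcal H\}$ in place of $\bar{\mathcal S}$. Its proof, however, applies the VC inequality to minima over $H$. The next result settles the literal reading.

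**Proposition 1** (Single-model class).

(1) *Theorem 1 and Corollary 1 remain true with $K\,\Gamma_m(\bar{\mathcal S}_1)$ in place of $\Gamma_m(\bar{\mathcal S})$.*

(2) *With $\Gamma_m(\bar{\mathcal S}_1)$ in place of $\Gamma_m(\bar{\mathcal S})$, the uniform bound of Corollary 1 can fail with probability one, even when $K=N$ and all targets belong to $\mathcal H$.*

## 4 RELATED WORK

Separating task-level from within-task error goes back to Baxter (2000). Maurer et al. (2016) give learning-to-learn bounds of this form with no logarithm of the number of tasks. The closest work on the objective is by Mansour et al. (2020). For a fixed collection of clients, they directly bound the gap between minima of expected and empirical losses. Inequality (3) applies these standard ideas to OSL. Those papers use other complexity measures and do not state (2). We know of no earlier proof of (2) beyond that of its authors.

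The ingredients of Lemma 1 are also classical. Ghost samples and random permutations come from Vapnik & Chervonenkis (1971), and the reduction to level sets from Vapnik (2013). Symmetrizing an exponential moment by Jensen's inequality is standard, and Portier (2026) recently extended it to obtain elementary proofs of relative VC inequalities. The martingale and its estimate are due to Serfling (1974); see also Bardenet & Maillard (2015, Proposition 2.2). Our contribution is to combine these tools into a short proof with the required constants.

## 5 DISCUSSION

The generalization bound for OSL needs uniform convergence across domains and within episodes. Data-dependent model selection adds no further term.

**Limitations and future work.** Like (2), bound (1) is vacuous for the batch sizes $n\le2$ used in the OSL experiments. Explaining those experiments would require further assumptions, such as separation between domains.

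## A PROOFS OF THEORETICAL RESULTS

We quote two elementary facts.

* **Hoeffding's lemma** (Hoeffding, 1963). If $X$ has mean zero and lies in an interval of length $b$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2b^2/8}$ for all real $\lambda$.
* **Sauer–Shelah lemma** (Sauer, 1972). A set family of VC dimension $v$ induces at most $(er/v)^v$ binary patterns on $r\ge v\ge1$ points, and only one pattern if $v=0$.

The second fact, together with the trivial bound $2^{2s}$, shows that the level sets of $\mathcal F$ induce at most $e^{\Gamma_s(\mathcal F)}$ patterns on $2s$ points.

### A.1 PROOF OF THEOREM 1

**Lemma 1** (Exponential moment). *Suppose that the level sets of $\mathcal F$ induce at most $e^\Gamma$ patterns on any $2s$ points. Then the deviation $\Delta$ of $\mathcal F$ on $s$ samples satisfies*
$$\mathbb Ee^{\lambda\Delta}\le\exp\Big(\Gamma+\frac{\lambda^2(s+1)}{4s^2}\Big)\qquad\text{for all }\lambda>0.\tag{4}$$
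*Moreover, for $0<\eta\le1$, any random variable $\Delta\le1$ satisfying (4) exceeds $B_s(\Gamma,\eta)$ with probability at most $\eta$.*

*Proof.* Since $f=\int_0^1\mathbb 1(f\ge t)\,dt$, the deviation of $\mathcal F$ is at most that of the indicators of its level sets $A$. Extend the sample to $2s$ i.i.d. points. Jensen's inequality over the new points gives
$$\mathbb Ee^{\lambda\Delta}\le\mathbb E\sup_A\exp\Big(\frac\lambda s\sum_{j=1}^s\big[\mathbb 1_A(z_{s+j})-\mathbb 1_A(z_j)\big]\Big).$$
A uniformly random shuffle of the $2s$ points leaves their joint law unchanged. Condition on the points before the shuffle, and bound the supremum by a sum over at most $e^\Gamma$ patterns.

Fix one pattern, and let $a_1,\dots,a_{2s}\in\{0,1\}$ be its shuffled entries. Let $M_j$ be the average of $a_{j+1},\dots,a_{2s}$. The exponent above equals $2\lambda(M_s-M_0)$, and
$$M_j-M_{j-1}=\frac{M_{j-1}-a_j}{2s-j}\qquad(1\le j\le s).$$
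Given $a_1,\dots,a_{j-1}$, this increment has mean zero and lies in an interval of length $1/(2s-j)$. Applying Hoeffding's lemma to each increment in turn gives
$$\ln\mathbb Ee^{2\lambda(M_s-M_0)}\le\frac{\lambda^2}2\sum_{r=s}^{2s-1}\frac1{r^2}\le\frac{\lambda^2}2\cdot\frac{s+1}s\sum_{r=s}^{2s-1}\frac1{r(r+1)}=\frac{\lambda^2(s+1)}{4s^2}.$$
Summing over the patterns proves (4).

For the last claim, put $\varepsilon=B_s(\Gamma,\eta)$. We may assume $\varepsilon<1$, so that $0\le\varepsilon-1/s\le\varepsilon s/(s+1)$. Markov's inequality with $\lambda=2\varepsilon s^2/(s+1)$ gives
$$\Pr(\Delta>\varepsilon)\le e^{\Gamma-s^2\varepsilon^2/(s+1)}\le e^{\Gamma-s(\varepsilon-1/s)^2}=\eta.\qquad\square$$

**Theorem 1** (restated). *With probability at least $1-\delta$, inequality (1) holds for every $H\in\mathcal H^K$.*

*Proof.* Let $\Delta_0$ be the deviation of $\bar{\mathcal S}$ on $d^1,\dots,d^m$. Let $\Delta_i=\sup_{h\in\mathcal H}\big(L_{d^i}(h)-\widehat L_i(h)\big)$ and $\bar\Delta=\frac1m\sum_{i=1}^m\Delta_i$. For every $H$,
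$$er(H)\le\Delta_0+\frac1m\sum_{i=1}^m\min_{h\in H}L_{d^i}(h)\le\Delta_0+\frac1m\sum_{i=1}^m\min_{h\in H}\big(\widehat L_i(h)+\Delta_i\big)=\widehat{er}(H)+\Delta_0+\bar\Delta.$$
This is (3), and neither $\Delta_0$ nor $\bar\Delta$ depends on $H$.

By Lemma 1, $\Delta_0$ satisfies (4) with $(s,\Gamma)=(m,\Gamma_m(\bar{\mathcal S}))$. Each $\Delta_i$ satisfies (4) with $(s,\Gamma)=(n,\Gamma_n(\mathcal S))$, conditionally on $d^i$ and hence unconditionally. So does $\bar\Delta$, because $e^{\lambda\bar\Delta}\le\frac1m\sum_{i=1}^m e^{\lambda\Delta_i}$. Apply the last claim of Lemma 1 to $\Delta_0$ and $\bar\Delta$, each with $\eta=\delta/2$. $\square$

### A.2 PROOF OF COROLLARY 1

**Corollary 1** (restated). *With probability at least $1-\delta$, inequality (2) holds for every $H\in\mathcal H^K$.*

*Proof.* The error term in (2a) is $B_m(\Gamma_m(\bar{\mathcal S}),\delta/12)$. Term (2b) is nonnegative, and term (2c) is $2B_n(\Gamma_n(\mathcal S),\delta/(24m))$. Since $B_s$ is positive and decreasing in $\eta$, inequality (1) implies (2). $\square$

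### A.3 PROOF OF PROPOSITION 1

**Proposition 1** (restated). *Both bounds remain valid when $\Gamma_m(\bar{\mathcal S})$ is replaced by $K\Gamma_m(\bar{\mathcal S}_1)$. Without the factor $K$, the uniform bound (2) can fail with probability one, even with $K=N$ and realizable targets.*

*Proof.* (1) A level set of a minimum of $K$ functions is the intersection of their level sets. Hence the level sets of $\bar{\mathcal S}$ induce at most $e^{K\Gamma_m(\bar{\mathcal S}_1)}$ patterns on $2m$ points. Use this count when applying Lemma 1 to $\Delta_0$.

(2) Let $\mathcal X$ be a single point and $\mathcal Y=\{1,\dots,400\}$. Use the zero-one loss, and let $\mathcal H$ consist of all constant functions. Take $K=N=200$, targets $c_k\equiv k$, uniform $Q$, $m=100$, $n=10^4$ and $\delta=1/2$.

Both $\mathcal S$ and $\bar{\mathcal S}_1$ shatter a point, and each of their level sets omits at most one point. Both therefore have VC dimension 1. Since $\sum_km_k=m$, the three error terms are at most
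$$\sqrt{\frac{\ln200+1+\ln24}{100}}+0.01<0.32,$$
$$\sqrt{\frac{\ln(2\cdot10^6)+1+\ln4800}{10^4}}+0.0002<0.05,$$
$$2\sqrt{\frac{\ln(2\cdot10^4)+1+\ln4800}{10^4}}+0.0002<0.09.$$
Their sum is below $0.46$.

For any sample, form $H$ from the distinct sampled targets, and fill it up to $K$ elements with constants above 200. Then $\widehat{er}(H)=0$. At least 100 of the 200 domains were not sampled, and every member of $H$ has loss 1 on each of them. Thus $er(H)\ge1/2>0.46$, and the bound fails for every sample. $\square$
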